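\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Weak Identification in Peer Effects Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When people have many peers, their neighborhood averages are all close to one another, and the design matrix of the linear-in-means model is nearly singular. Wang and Jadbabaie showed that the ordinary least squares error in this regime is the sum of a persistent bias and a slowly vanishing Gaussian term. We give a short, self-contained proof. Once the regressors are centered and rescaled, their Gram matrix has an invertible limit, so the textbook least squares argument applies and nothing has to be partialled out. The probabilistic input is Chebyshev's inequality and Lyapunov's central limit theorem. The same argument gives their limit theorem for two-stage least squares, and it covers negative peer effects. One clause of the original theorem, on the bias of the contextual effect, fails for an exceptional parameter value. We give a counterexample and the exact condition.
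\end{abstract}

\section{Introduction}
Friends tend to have similar outcomes. They may be responding to each other's behavior, which is an \textit{endogenous} peer effect, or to each other's characteristics, which is a \textit{contextual} one \citep{manski1993}. The network linear-in-means model of \citet{bramoulle2009} includes both channels:
\begin{equation}\label{eq:model}
Y=\alpha\one+X\beta+GX\delta+\rho GY+\varepsilon .
\end{equation}
Here $G$ averages over neighbors, $\delta$ is the contextual effect, and $\rho$ is the endogenous effect. If the covariates are i.i.d.\ and the degrees grow, then $GX$ and $GY$ approach constant vectors, and the usual moment matrix has a singular limit.

\citet{wang2025} determined what this does to the standard estimators. Their main result, Theorem~1 of their paper, concerns ordinary least squares (OLS) on a network with $n$ nodes and degrees of order $d$. It splits the error in $(\delta,\rho)$ into an asymptotically normal term of order $\sqrt{d/n}$ and a bias with an explicit limit. Their proof projects out $(\one,X)$. This places a random projection inside every quadratic form, and most of the work goes into the resulting remainders.

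In this paper, we show that the projection can be avoided. Subtracting constants from the regressors changes only the intercept, and rescaling them changes only the units. After these two operations, every non-constant regressor is a \textit{deterministic} linear function of the centered covariates and the errors, with bounded Frobenius norm and vanishing spectral norm. A single variance bound then shows that the whole Gram matrix is close to its mean, which has an invertible limit. Two-stage least squares (2SLS) is handled in the same way.

Our statement of the OLS theorem departs from the original in one conclusion. Wang and Jadbabaie assert that $\hat\delta$ is asymptotically biased whenever $\rho>0$ and $\beta\neq0$. This is false as stated (Proposition~\ref{prop:example}). We prove that it holds for all but at most one value of $\delta$, which we identify. The other conclusions are proved as stated, with the same rate, covariance and bias.

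Section~\ref{sec:related} compares the argument with earlier work, and Section~\ref{sec:model} gives the model and assumptions. Section~\ref{sec:main} proves the two theorems, and Section~\ref{sec:conclusion} concludes. The OLS proof relies on two auxiliary facts, which are proved in Sections~\ref{app:network} and~\ref{app:limit} of the Appendix.

\subsection{Notation}
For matrices, $\langle B,C\rangle=\Tr(B^TC)$, and $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms. We often use $\|BC\|_F\le\|B\|_F\|C\|_2$. The vector of ones is $\one$. The relations $a\lesssim b$ and $a\ll b$ mean $a=O(b)$ and $a=o(b)$, and $a=\Theta(b)$ means that $a$ lies between two positive constant multiples of $b$. Constants never depend on $n$.

\section{Related Work}\label{sec:related}
The two limit theorems below, including their normalizations and limiting matrices, are due to \citet{wang2025}. Their proof applies the Frisch--Waugh--Lovell theorem and then develops a law of large numbers for projected quadratic forms. This takes five moment estimates (their Lemma~7), a term-by-term comparison of remainders (Lemma~6), and a check of the hypotheses for each network matrix (Lemma~8). The hypotheses include non-negative entries, entrywise upper bounds, and lower bounds on Frobenius norms. Here Lemma~\ref{lem:limit}(a) replaces all three steps and has none of these hypotheses. We also do not need $\rho\ge0$, a restriction whose removal they discuss in their Section~A.6 and leave to future work in general.

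\citet{hayes2024} found the asymptotic collinearity concurrently, and proved lower bounds on the OLS error under stronger tail conditions. \citet{canen2026} study the strength of friends-of-friends instruments in Erd\H{o}s--R\'enyi graphs. We know of no proof of the OLS decomposition other than the original one.

The tools we use are classical. Recombining regressors and giving each its own scale is standard in time series \citep{sims1990}; see \citet{phillips2016} for nearly singular designs. Like Wang and Jadbabaie, we follow \citet{lee2002} in separating the exogenous and endogenous parts of the score. The variance bound for quadratic forms goes back at least to \citet{whittle1960}, and we include its proof. Removing the trace of a network matrix, as we do for 2SLS, is familiar from the moment conditions of \citet{lee2007}. Our contribution is to choose coordinates in which these tools suffice.

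\section{The Network Linear-in-Means Model}\label{sec:model}
\subsection{Asymptotic Framework}
For each $n$, let $A$ be the adjacency matrix of a simple undirected graph on $n$ nodes with degrees $d_i$. Put $D=\diag(d_1,\dots,d_n)$ and $G=D^{-1}A$. We treat $A$ as deterministic; a random network is handled by conditioning on it. The vectors $X,Y,\varepsilon\in\mathbb R^n$ satisfy \eqref{eq:model} for a fixed $\theta=(\alpha,\beta,\delta,\rho)^T$ with $|\rho|<1$. All limits are taken as $n\to\infty$.

\subsection{Linear-in-Means Model}
With regressors $W=(\one,X,GX,GY)$ and instruments $Z=(\one,X,GX,G^2X)$, the estimators are
\[
\hat\theta_{OLS}=(W^TW)^{-1}W^TY,\qquad \hat\theta_{2SLS}=(Z^TW)^{-1}Z^TY.
\]
The proofs show that the inverses exist with probability tending to one, and identities involving them are understood on that event. We write $\theta_2=(\delta,\rho)^T$ and
\[
S=I-\rho G,\qquad H=(\beta I+\delta G)S^{-1},\qquad g=\|G\|_F,\qquad U=X-\mu\one,
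\]
where $\mu$ is the common mean of the covariates. The reduced form is $Y=\alpha S^{-1}\one+HX+S^{-1}\varepsilon$. Under Assumption~\ref{as:degree} below, no node is isolated, so $G\one=\one$ and
\begin{equation}\label{eq:centered}
GX=\mu\one+GU,\qquad GY=\mu'\one+GHU+GS^{-1}\varepsilon,
\end{equation}
with $\mu'=(\alpha+\mu(\beta+\delta))/(1-\rho)$. From $S^{-1}=I+\rho GS^{-1}$ we also get
\begin{equation}\label{eq:resolvent}
GS^{-1}=G+\rho\,G^2S^{-1},\qquad GH=\beta G+(\delta+\rho\beta)\,G^2S^{-1}.
\end{equation}

\subsection{Regularity Assumptions}
\begin{assumption}[Error terms]\label{as:errors}
Given $X$, the $\varepsilon_i$ are independent with mean zero, variance $\sigma_\varepsilon^2>0$, and fourth moments bounded by a constant.
\end{assumption}
\begin{assumption}[IID covariates]\label{as:iid}
The $X_i$ are i.i.d.\ with mean $\mu$, variance $\sigma^2>0$, and bounded fourth moment.
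\end{assumption}
We have made explicit three conventions that \citet{wang2025} use in their arguments: independent errors, $|\rho|<1$, and $\Tr G=0$. Some restriction on the dependence of the errors is necessary, since an error common to all nodes is absorbed by the intercept. Their Assumptions~2 and~3, on column sums and sample moment matrices, will not be needed.

\subsection{Network Conditions}
\begin{assumption}[Near-degree regularity]\label{as:degree}
There are constants $c_1,c_2>0$ and a sequence $1\ll d\ll n$ such that $c_1d\le d_i\le c_2d$ for all $i$ and all large $n$.
\end{assumption}
The following consequences are proved in Section~\ref{app:network}.
\begin{prop}\label{prop:network}
Under Assumption~\ref{as:degree}:
\begin{enumerate}[label=(\alph*),nosep]
\item $g^2=\Theta(n/d)$, so that $1\ll g\ll\sqrt n$.
\item $G$, $GS^{-1}$ and $GH$ have spectral norm $O(1)$ and Frobenius norm $O(g)$, and $\|GS^{-1}\|_F=\Theta(g)$.
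\item $\Tr(GS^{-1})=\rho\tau$ and $\Tr(GH)=(\delta+\rho\beta)\tau$, where $\tau:=\Tr(G^2S^{-1})=\Theta(g^2)$.
\end{enumerate}
\end{prop}

\section{Weak Identification in Linear-in-Means}\label{sec:main}
The limits are expressed through the network moments in Assumption~6 of \citet{wang2025}.
\begin{assumption}[Network moments]\label{as:moments}
For $B,C\in\{G,GS^{-1},GH\}$, the limit $m_{B,C}=\lim\langle B,C\rangle/g^2$ exists. So does $m_{I,GS^{-1}}=\lim\Tr(GS^{-1})/g^2$.
\end{assumption}
In particular, $m_{G,G}=1$. Both theorems rest on the next lemma, which makes no reference to a network and is proved in Section~\ref{app:limit}.

\begin{lemma}\label{lem:limit}
Let Assumptions~\ref{as:errors} and~\ref{as:iid} hold. For $j=1,2$, let $B_j$ and $C_j$ be sequences of deterministic $n\times n$ matrices with $\|B_j\|_F=O(1)$ and $\|C_j\|_2\to0$.
\begin{enumerate}[label=(\alph*)]
\item The vectors $u=B_1U+B_2\varepsilon$ and $v=C_1U+C_2\varepsilon$ satisfy
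\[
u^Tv=\sigma^2\langle B_1,C_1\rangle+\sigma_\varepsilon^2\langle B_2,C_2\rangle+o_P(1),\qquad \one^Tv/\sqrt n=o_P(1).
\]
\item If $\|B_j\|_2\to0$ and $\langle B_j,B_k\rangle\to\Omega_{jk}$ for all $j,k$, then $(B_1U,B_2U)^T\varepsilon\to_D N(0,\sigma^2\sigma_\varepsilon^2\Omega)$.
\end{enumerate}
\end{lemma}

\subsection{Ordinary Least Squares Estimation of Linear-in-Means}
Define
\[
\Gamma=\begin{pmatrix}\sigma^2&\sigma^2m_{G,GH}\\ \sigma^2m_{G,GH}&\sigma^2m_{GH,GH}+\sigma_\varepsilon^2m_{GS^{-1},GS^{-1}}\end{pmatrix},\qquad
\Sigma=\sigma^2\sigma_\varepsilon^2\begin{pmatrix}1&m_{G,GH}\\ m_{G,GH}&m_{GH,GH}\end{pmatrix}.
\]
These are the matrices $\tilde\Gamma_{WW}$ and $\tilde\Sigma_{WW}$ of \citet{wang2025}.

\begin{theorem}\label{thm:ols}
Under Assumptions~\ref{as:errors}--\ref{as:moments}, $\Gamma$ is invertible and the OLS estimator satisfies $\hat\theta_2-\theta_2=V_n+b_n$, where
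\[
\|G\|_FV_n\to_D N(0,\Gamma^{-1}\Sigma\Gamma^{-1}),\qquad
b_n\to_P\begin{pmatrix}b_\delta\\ b_\rho\end{pmatrix}:=\sigma_\varepsilon^2\Gamma^{-1}\begin{pmatrix}0\\ m_{I,GS^{-1}}\end{pmatrix}.
\]
The bias $b_\rho$ has the sign of $\rho$. In particular, if $\rho>0$, then $\hat\rho$ is inconsistent and upward biased. If in addition $\beta\ne0$, then $b_\delta\neq0$ except exactly when
\begin{equation}\label{eq:exception}
\beta(1+\rho t)+\delta t=0,\qquad\text{where } t:=(m_{G,GS^{-1}}-1)/\rho\ge0 .
\end{equation}
\end{theorem}

The number $t$ depends only on the networks and on $\rho$. Thus \eqref{eq:exception} holds for at most one value of $\delta$, and never when $\beta\delta\ge0$. The original statement omits this exception, but it does occur, as we verify in Section~\ref{app:ols}.

\begin{prop}\label{prop:example}
For $(\beta,\delta,\rho)=(1,-2,\frac12)$, there is a model satisfying Assumptions~\ref{as:errors}--\ref{as:moments}, as well as Assumptions~1--6 of \citet{wang2025}, in which the OLS estimator of $\delta$ is consistent.
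\end{prop}

The terms $V_n$ and $b_n$ are defined in \eqref{eq:split} below. They differ from the terms in the original proof by $O_P(g^{-2})$, so the theorem holds for those terms too (Section~\ref{app:ols}).

\begin{proof}[Proof of Theorem~\ref{thm:ols}]
Center and rescale the columns of $W$ to obtain
\[
\bar W=\left(\frac{\one}{\sqrt n},\ \frac{U}{\sqrt n},\ \frac{GU}{g},\ \frac{GHU+GS^{-1}\varepsilon}{g}\right).
\]
By \eqref{eq:centered}, $W=\bar WR$ for an invertible upper triangular matrix $R$ whose last two rows are $(0,\,gI_2)$. Hence $R(\hat\theta-\theta)=(\bar W^T\bar W)^{-1}\bar W^T\varepsilon$. Writing $L_n$ for the last two rows of $(\bar W^T\bar W)^{-1}$, we have
\begin{equation}\label{eq:error}
g(\hat\theta_2-\theta_2)=L_n\bar W^T\varepsilon .
\end{equation}

By Proposition~\ref{prop:network}, the matrices $I/\sqrt n$, $G/g$, $GH/g$ and $GS^{-1}/g$ have bounded Frobenius norm and vanishing spectral norm. Lemma~\ref{lem:limit}(a) therefore applies to every random entry of $\bar W^T\bar W$. The means of the $(2,3)$ and $(2,4)$ entries are $\sigma^2\Tr(G)/(g\sqrt n)=0$ and $\sigma^2\Tr(GH)/(g\sqrt n)=O(g/\sqrt n)\to0$. Consequently,
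\[
\bar W^T\bar W\to_P\diag(1,\sigma^2,\Gamma).
\]
Cauchy--Schwarz gives $m_{G,GH}^2\le m_{GH,GH}$, so $\det\Gamma\ge\sigma^2\sigma_\varepsilon^2m_{GS^{-1},GS^{-1}}$, which is positive by Proposition~\ref{prop:network}(b). It follows that $L_n\to_P(0,\,\Gamma^{-1})$.

Now write $\bar W^T\varepsilon=s_n+g\,q_ne_4$, where $e_4=(0,0,0,1)^T$ and
\[
s_n=\left(\frac{\one}{\sqrt n},\ \frac{U}{\sqrt n},\ \frac{GU}{g},\ \frac{GHU}{g}\right)^{T}\varepsilon,\qquad
q_n=\left(\frac{GS^{-1}\varepsilon}{g}\right)^T\frac{\varepsilon}{g}.
\]
By \eqref{eq:error}, $\hat\theta_2-\theta_2=V_n+b_n$ with
\begin{equation}\label{eq:split}
V_n=L_ns_n/g,\qquad b_n=q_nL_ne_4 .
\end{equation}

\smallskip\noindent\textbf{OLS exogenous component.}
The first two entries of $s_n$ have bounded second moments. The last two converge jointly to $N(0,\Sigma)$ by Lemma~\ref{lem:limit}(b). Slutsky's theorem gives $gV_n\to_DN(0,\Gamma^{-1}\Sigma\Gamma^{-1})$.

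\smallskip\noindent\textbf{OLS endogenous component.}
Since $\|I/g\|_2\to0$, Lemma~\ref{lem:limit}(a) gives $q_n\to_P\sigma_\varepsilon^2m_{I,GS^{-1}}$. Hence
\[
b_n\to_P\sigma_\varepsilon^2\Gamma^{-1}\begin{pmatrix}0\\ m_{I,GS^{-1}}\end{pmatrix}
=\frac{\sigma^2\sigma_\varepsilon^2\,m_{I,GS^{-1}}}{\det\Gamma}\begin{pmatrix}-m_{G,GH}\\1\end{pmatrix}.
\]
By Proposition~\ref{prop:network}(c), $m_{I,GS^{-1}}$ has the sign of $\rho$, and so does $b_\rho$. Finally, let $\rho>0$. By \eqref{eq:resolvent}, $t=\lim\langle G,G^2S^{-1}\rangle/g^2$ and $m_{G,GH}=\beta(1+\rho t)+\delta t$. The entries of $G$ and $S^{-1}=\sum_k\rho^kG^k$ are non-negative, so $t\ge0$. Thus $b_\delta=-m_{G,GH}b_\rho$ vanishes exactly when \eqref{eq:exception} holds.
\end{proof}

\subsection{Two-Stage Least Squares Estimation of Linear-in-Means}
Put $h=\|G^2\|_F$, so that $h\lesssim g$. For an $n\times n$ matrix $B$, let $B^\circ=B-\frac1n\Tr(B)I$ be its traceless part. Then $G^\circ=G$ and
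\[
\|B^\circ\|_2\le2\|B\|_2,\qquad \|B^\circ\|_F\le\|B\|_F,\qquad \langle B^\circ,C^\circ\rangle=\langle B,C\rangle-\tfrac1n\Tr(B)\Tr(C).
\]
We add Assumptions~7 and~8 of \citet{wang2025}, with cycles counted as closed walks.

\begin{assumption}[Few triangles]\label{as:triangles}
$\Tr(A^3)/\Tr(A^4)=o(1/d)$.
\end{assumption}
\begin{assumption}[Second-order network moments]\label{as:moments2}
The limits $\eta=\lim h/g$ and $m'_{G^2,B}=\lim\langle(G^2)^\circ,B^\circ\rangle/h^2$, for $B\in\{G^2,GH\}$, exist.
\end{assumption}
The nonzero entries of $G$ are $\Theta(1/d)$, so $h^2=\Theta(\Tr(A^4)/d^4)$. Assumption~\ref{as:triangles} therefore gives
\begin{equation}\label{eq:triangles}
0\le\langle G,G^2\rangle\lesssim\Tr(A^3)/d^3\ll h^2 .
\end{equation}
Define
\[
\Lambda=\sigma^2\begin{pmatrix}1&m_{G,GH}\\0&m'_{G^2,GH}\end{pmatrix},\qquad
\Psi=\sigma^2\sigma_\varepsilon^2\begin{pmatrix}\eta^2&0\\0&m'_{G^2,G^2}\end{pmatrix}.
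\]

\begin{theorem}\label{thm:2sls}
Under Assumptions~\ref{as:errors}--\ref{as:moments2}, if $\|G^2\|_F\to\infty$ and $m'_{G^2,GH}\ne0$, then the 2SLS estimator satisfies
\[
\|G^2\|_F(\hat\theta_2-\theta_2)\to_D N(0,\Lambda^{-1}\Psi\Lambda^{-T}).
\]
\end{theorem}

This is Theorem~2 of \citet{wang2025}. Their $\tilde\Gamma_{ZW}^{-1}$ is $\Lambda^{-1}\diag(\eta,1)$, and their $\tilde\Sigma_{ZZ}$ is $\sigma^2\sigma_\varepsilon^2\diag(1,m'_{G^2,G^2})$, where we read their $m_{G^2,G^2}$ as $m'_{G^2,G^2}$. Their formula also divides by $m'_{G^2,GH}$. We state its non-vanishing as a hypothesis because it fails when $\delta+\rho\beta=0$. Section~\ref{app:2sls} shows that for $\rho\ge0$ it fails in no other case.

\begin{proof}
Subtracting multiples of $X$ from the network regressors does not change $\hat\theta_2$, and neither does an invertible recombination of the instruments. We therefore take
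\[
\bar Z=\left(\frac{\one}{\sqrt n},\ \frac U{\sqrt n},\ \frac{h\,GU}{g^2},\ \frac{(G^2)^\circ U}{h}\right),\qquad
\bar W=\left(\frac{\one}{\sqrt n},\ \frac U{\sqrt n},\ \frac{GU}{h},\ \frac{(GH)^\circ U+GS^{-1}\varepsilon}{h}\right).
\]
As in \eqref{eq:error}, $h(\hat\theta_2-\theta_2)$ consists of the last two entries of $(\bar Z^T\bar W)^{-1}\bar Z^T\varepsilon$.

Every matrix applied to $U$ or $\varepsilon$ here has vanishing spectral norm, and those in $\bar Z$ have bounded Frobenius norm. So Lemma~\ref{lem:limit}(a) applies to every random entry of $\bar Z^T\bar W$. The entries that pair $U/\sqrt n$ with a network column have mean zero, because the traces have been removed. The mean of the $(4,3)$ entry tends to zero by \eqref{eq:triangles}. Hence
\[
\bar Z^T\bar W\to_P\diag(1,\sigma^2,\Lambda),
\]
which is invertible. The first two entries of $\bar Z^T\varepsilon$ are $O_P(1)$. The last two converge to $N(0,\Psi)$ by Lemma~\ref{lem:limit}(b), since $\langle G,G^2\rangle/g^2\to0$. Slutsky's theorem completes the proof.
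\end{proof}

\section{Conclusion}\label{sec:conclusion}
The singular limit of the linear-in-means design can be removed by a deterministic change of coordinates. In the new coordinates, the slow rate and the bias of OLS can both be read off. The centered network regressors have squared length of order $\|G\|_F^2$ rather than $n$, which sets the rate. For $\rho\ne0$, the expected inner product of $GY$ with the errors has that same order, which produces the bias.

Lemma~\ref{lem:limit} involves only two matrix norms, and the degrees enter the OLS proof only through $G\one=\one$ and Proposition~\ref{prop:network}. An extension to weighted or more heterogeneous networks therefore comes down to checking the corresponding norm and trace bounds.

\appendix
\section{Appendix}
\subsection{Network Bounds}\label{app:network}
\begin{proof}[Proof of Proposition~\ref{prop:network}]
Both $g^2=\sum_{i,j}A_{ij}/d_i^2$ and $\Tr(G^2)=\sum_{i,j}A_{ij}/(d_id_j)$ are $\Theta(n/d)$. This gives (a).

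The stochastic matrix $G$ is similar to the symmetric matrix $D^{1/2}GD^{-1/2}$. Its eigenvalues $\lambda_i$ therefore lie in $[-1,1]$, and $\|f(G)\|_2\le\sqrt{c_2/c_1}\,\max_{[-1,1]}|f|$ for every rational function $f$ with no pole in that interval. So $G$, $S$, $S^{-1}$ and $H$ have bounded spectral norm. This gives the upper bounds in (b), and the lower bound follows from $g\le\|GS^{-1}\|_F\|S\|_2$.

The identities in (c) are the traces of \eqref{eq:resolvent}, as $\Tr G=0$. Finally, $\tau=\sum_i\lambda_i^2/(1-\rho\lambda_i)$ lies between $\Tr(G^2)/(1+|\rho|)$ and $\Tr(G^2)/(1-|\rho|)$.
\end{proof}

\subsection{Law of Large Numbers and Central Limit Theorem}\label{app:limit}
\begin{proof}[Proof of Lemma~\ref{lem:limit}]
(a) Stack $U/\sigma$ and $\varepsilon/\sigma_\varepsilon$, in this order, into $\xi\in\mathbb R^{2n}$. Then $u=B\xi$ and $v=C\xi$, with $B=(\sigma B_1,\sigma_\varepsilon B_2)$ and $C=(\sigma C_1,\sigma_\varepsilon C_2)$. Each $\xi_k$ has mean zero and variance one given its predecessors. So the products $\xi_j\xi_k$ with $j<k$ are orthonormal, and the variables $\xi_k^2-1$ are mutually orthogonal with bounded second moments. For $Q=B^TC$, each of the two sums in
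\[
u^Tv-\langle B,C\rangle=\sum_kQ_{kk}(\xi_k^2-1)+\sum_{j<k}(Q_{jk}+Q_{kj})\xi_j\xi_k
\]
thus has second moment $\lesssim\|Q\|_F^2\le\|B\|_F^2\|C\|_2^2\to0$. Also $E(\one^Tv)^2/n=\|C^T\one\|^2/n\le\|C\|_2^2\to0$. Chebyshev's inequality gives both claims.

(b) By the Cram\'er--Wold device, it suffices to fix $a\in\mathbb R^2$ and consider $w^T\varepsilon$, where $w=BU$ and now $B=a_1B_1+a_2B_2$. Part (a) gives $\sum_iw_i^2\to_P\sigma^2a^T\Omega a$. Expanding the fourth power, and using that each row of $B$ has length at most $\|B\|_2$, we get
\[
E\sum_iw_i^4\le3E[U_1^4]\sum_i\Big(\sum_jB_{ij}^2\Big)^2\lesssim\|B\|_2^2\|B\|_F^2\to0 .
\]
Every subsequence thus has a further subsequence along which, almost surely, $\sum_iw_i^2\to\sigma^2a^T\Omega a$ and $\sum_iw_i^4\to0$. Given $X$, the terms $w_i\varepsilon_i$ are independent and centered. Along that subsequence, the conditional law of $w^T\varepsilon$ tends to $N(0,\sigma^2\sigma_\varepsilon^2a^T\Omega a)$ by Lyapunov's theorem, or by Chebyshev's inequality if $a^T\Omega a=0$. Bounded convergence of the conditional characteristic functions removes the conditioning.
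\end{proof}

\subsection{OLS Analysis}\label{app:ols}
Nothing in this section is used in the proof of Theorem~\ref{thm:ols}.

\subsubsection{A case where the contextual effect is estimated consistently}
\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $X$ and $\varepsilon$ be independent standard Gaussian vectors, and let $k=\lfloor\sqrt n\rfloor$ with $n$ large. Split the nodes into $2k$ groups whose sizes differ by at most one. Pair the groups, and join each pair by a complete bipartite graph. Assumption~\ref{as:degree} holds with $d=\sqrt n$.

The matrix $G^2$ averages within groups. Hence $G^3=G$, $\langle G,G^2\rangle=0$, and $\Tr(G^2)=\|G^2\|_F^2=2k=(1+o(1))g^2$. From $G^3=G$ we obtain
\[
GS^{-1}=\frac{G+\rho G^2}{1-\rho^2},\qquad GH=\frac{(\beta+\rho\delta)G+(\delta+\rho\beta)G^2}{1-\rho^2}=-2G^2 .
\]
So Assumption~\ref{as:moments} holds with $m_{G,GH}=0$, and Theorem~\ref{thm:ols} gives $\hat\delta\to_P\delta$.

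It remains to check Assumptions~2 and~3 of \citet{wang2025}. The first asks that $G$ and $S^{-1}=I+\rho GS^{-1}$ have bounded column sums, which is clear from the formulas above. The second asks that $Z^TZ/n$, $Z^TW/n$ and $W^TW/n$ converge in probability and be almost surely invertible. They converge because $GX$, $G^2X$ and $GY$ are within distance $O_P(g)=o_P(\sqrt n)$ of fixed multiples of $\one$. Their determinants are polynomials in $(X,\varepsilon)$, so it suffices to find one point at which all three are nonzero. Take $\varepsilon=0$ and let $X$ be the indicator of one node. Then $G^2X$ and $GX$ are nonzero multiples of the indicators of its group and of the paired group, so $Z$ has full rank. Since $GY=2\alpha\one-2G^2X$, the matrix $W$ has the same column space as $Z$.
\end{proof}

\subsubsection{Comparison with the original decomposition}
Let $P$ be the orthogonal projection onto the span of $\one$ and $X$. By block inversion, the bias term in the proof of \citet{wang2025} is our $b_n$ with $q_n$ replaced by $q_n-(P\varepsilon)^T(PGS^{-1}\varepsilon)/g^2$. Since $P$ depends only on $X$ and has rank at most two, $E\|PB\varepsilon\|^2\le2\sigma_\varepsilon^2\|B\|_2^2$ for every deterministic $B$. The replacement therefore changes $b_n$, and hence $V_n$, by $O_P(g^{-2})$. This affects neither limit in Theorem~\ref{thm:ols}.

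\subsection{2SLS Analysis}\label{app:2sls}
\begin{prop}[Instrument relevance]
Let Assumptions~\ref{as:degree}, \ref{as:triangles} and~\ref{as:moments2} hold. If $\delta+\rho\beta=0$, then $m'_{G^2,GH}=0$. If $\delta+\rho\beta\ne0$ and $\rho\ge0$, then $m'_{G^2,GH}\neq0$.
\end{prop}
\begin{proof}
Write $J=(G^2)^\circ$. By \eqref{eq:resolvent} and \eqref{eq:triangles},
\[
\langle J,(GH)^\circ\rangle=(\delta+\rho\beta)\langle J,G^2S^{-1}\rangle+o(h^2).
\]
This proves the first claim. For the second, we show that $\langle J,G^2S^{-1}\rangle$ is at least a positive multiple of $h^2$.

We have $G^2S^{-1}=G^2+F$, where $F=\rho G^3+\rho^2G^4S^{-1}$ has non-negative entries. Moreover $\Tr F\lesssim h^2$, because $\Tr(G^3)\lesssim\Tr(A^3)/d^3\ll h^2$ and $\Tr(G^4S^{-1})\le\|G^2\|_F\|G^2S^{-1}\|_F$. Therefore
\[
\langle J,G^2S^{-1}\rangle=\|J\|_F^2+\langle G^2,F\rangle-\tfrac1n\Tr(G^2)\Tr(F)\ge\|J\|_F^2-O(h^2/d).
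\]
Each row of $G^2$ sums to one, its diagonal entry is $O(1/d)$, and its nonzero entries are at least $(c_2d)^{-2}$. So the squares of its off-diagonal entries sum to at least a positive multiple of $d^{-2}$, while the square of its diagonal entry is $O(d^{-2})$. Since $J$ and $G^2$ agree off the diagonal, $\|J\|_F^2\gtrsim h^2$.
\end{proof}

\end{document}
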